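\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\fav}{\trianglerighteq}

\begin{document}

\title{Extremal Preference Profiles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gao (2021) orders preference profiles on a finite set of allocations
by the ranks of their Pareto efficient allocations, and characterizes the
maximal and minimal profiles on the unrestricted domain. We give a short,
self-contained proof of this theorem. Its hard part says that, with at least
two individuals, a minimal profile is strict and makes every allocation
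efficient. We replace the original three perturbation lemmas and their case
analyses by one construction: treat each inefficient allocation as a copy of an
efficient one that dominates it, and let two individuals break all ties in
opposite directions.
\end{abstract}

\section{Introduction}\label{sec:intro}

How well a group can do depends on how far the wishes of its members are
compatible. Under some preference profiles, one allocation is everybody's first
choice. Under others, any change of allocation hurts somebody.

\citet{gao2021} turns this observation into an order. A profile $P$ is weakly
\emph{more Pareto-favorable} than a profile $Q$, written $P\fav Q$, if the
Pareto frontier of $Q$ can be mapped onto that of $P$ without worsening any
individual's rank. Gao's main theorem (Theorem 1 there) identifies the extremes
of this order among all profiles on a finite set of allocations. A profile is
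maximal if and only if exactly one allocation is a first choice of everyone.
With at least two individuals, a profile is minimal if and only if it is strict
and every allocation is efficient. We call profiles of the latter kind
\emph{antagonistic}.

This paper gives a simpler proof of that theorem. Specifically, given any
profile $P$, we choose for each allocation $x$ an efficient allocation
$\psi(x)$ that everyone likes at least as much, with $\psi(x)=x$ when $x$ is
already efficient. Each individual then ranks $x$ as she used to rank
$\psi(x)$, and two individuals break ties in opposite directions. The result is
an antagonistic profile $Q$, and the same map $\psi$ shows that $P\fav Q$. A
count of ranks finishes the argument. Three comments place this proof relative
to earlier work.

First, the difficulty of the theorem lies in showing that minimal profiles are
antagonistic. The only earlier proof we know is Gao's, whose route is the same
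in the April 2023 revision.\footnote{The characterization problem is also the
subject of a poster by \citet{oros2021}, from a project mentored by Gao.} It
uses three local perturbations: exchanging two allocations in one preference,
breaking a tie shared by two individuals, and breaking a tie held by one. After
each perturbation, the new Pareto frontier is worked out case by case and a map
onto the old frontier is built (Lemmas 1--3 and Appendices A.1--A.3 there). We
choose the map first and build the profile from it. The new frontier is then
the whole allocation space, and ties and inefficiency are removed together. Two
short checks remain, neither of which involves cases or induction.

Second, several ingredients come from \citet{gao2021}. Mapping a newly
efficient allocation to one that used to dominate it appears in the proof of
Lemma 1 there, and breaking a shared tie in opposite directions is the idea of
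Lemma 2 there. The rank count in our Lemma \ref{lem:rigid} is Gao's argument
for the ``if'' direction, which we use for both directions. The constant map
for maximal profiles is also Gao's. Our contribution is the global construction
in Lemma \ref{lem:descent}. Every step is proved below, and no outside result
is invoked.

Lastly, the construction has familiar relatives. Placing copies of an
alternative next to it resembles the cloning of candidates in
\citet{tideman1987}. Using a linear order and its reverse to make elements
incomparable is a standard device in the dimension theory of ordered sets,
which goes back to \citet{dushnik1941}.

Section \ref{sec:example} carries out the construction in a small example.
Section \ref{sec:general} gives the definitions, the theorem and the two lemmas
behind it, and Section \ref{sec:conclusion} concludes. Appendix
\ref{sec:proofs} contains the complete proofs.

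\section{A Two-Individual Three-Allocation Example}\label{sec:example}

Let the allocations be $a,b,c$, and consider the profile
\[
P:\qquad a\succ_{P_1}b\succ_{P_1}c,\qquad b\succ_{P_2}a\sim_{P_2}c.
\]
The efficient allocations are $a$ and $b$. The profile fails to be antagonistic
on both counts: it has a tie, and $c$ is dominated by $a$.

Set $\psi(a)=\psi(c)=a$ and $\psi(b)=b$. If each allocation is judged by its
image, then $a$ and $c$ are tied for both individuals, above $b$ for the first
and below $b$ for the second. Break this tie alphabetically for individual 1
and in reverse for individual 2:
\[
Q:\qquad a\succ_{Q_1}c\succ_{Q_1}b,\qquad b\succ_{Q_2}c\succ_{Q_2}a.
\]
This profile is antagonistic. The two individuals' ranks, with $1$ the best,
compare as follows:
\[
\begin{array}{l|ccc}
x & a & b & c\\ \hline
\text{ranks of }\psi(x)\text{ under }P & (1,2) & (2,1) & (1,2)\\
\text{ranks of }x\text{ under }Q & (1,3) & (3,1) & (2,2)
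\end{array}
\]
In each column the upper vector is at most the lower one, so $P\fav Q$.

\section{The Theorem for General Preferences}\label{sec:general}

\subsection{Setup and Definitions}

There are $N\geq1$ individuals, indexed by $i$, and a nonempty finite set of
allocations $X=\{1,\dots,M\}$. A \emph{profile} $P=(P_1,\dots,P_N)$ consists of
complete and transitive relations $\succsim_{P_i}$ on $X$, with strict parts
$\succ_{P_i}$ and indifference relations $\sim_{P_i}$. It is \emph{strict} if
nobody is indifferent between two distinct allocations. Ranks and ranking
vectors are
\[
R(P_i,x):=1+\#\{z\in X: z\succ_{P_i}x\},\qquad
R(P,x):=\bigl(R(P_i,x)\bigr)_{i=1}^N.
\]
Vectors are compared coordinatewise, and $\mathbf 1_N:=(1,\dots,1)$.

An allocation $y$ \emph{dominates} $x$ under $P$ if $y\succsim_{P_i}x$ for all
$i$ and $y\succ_{P_i}x$ for some $i$. The undominated allocations are
\emph{efficient} and form the Pareto frontier $PE(P)$. Dominance is transitive
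and irreflexive and $X$ is finite, so each inefficient allocation is dominated
by an efficient one. In particular, $PE(P)$ is nonempty.

\begin{defn}[Gao's Order]\label{def:order}
We write $P\fav Q$ if there is an onto map $\psi:PE(Q)\to PE(P)$ with
\[
R(P,\psi(x))\leq R(Q,x)\qquad\text{for all }x\in PE(Q).
\]
Such a map \emph{witnesses} $P\fav Q$. We write $P\triangleq Q$ if both
$P\fav Q$ and $Q\fav P$.
\end{defn}

The relation $\fav$ is reflexive, and it is transitive because witnesses
compose. It is thus a partial order on the $\triangleq$-classes. A profile $P$
is \emph{maximal} if $Q\fav P$ implies $Q\triangleq P$, and \emph{minimal} if
$P\fav Q$ implies $Q\triangleq P$. It is an \emph{upper bound} if $P\fav Q$ for
all $Q$, and a \emph{lower bound} if $Q\fav P$ for all $Q$. Here $Q$ ranges
over all profiles of the $N$ individuals on $X$.

\begin{defn}[Antagonistic Profiles]
A profile $P$ is \emph{antagonistic} if it is strict and $PE(P)=X$.
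\end{defn}

\subsection{Extremal Elements}

\begin{thm}[Extremal Elements; Gao, 2021]\label{thm:main}
Let $P$ be a profile on the finite set $X$.
\begin{itemize}
\item[(a)] Maximal elements: the following are equivalent.
\begin{itemize}
\item[(i)] Exactly one $x^*\in X$ satisfies $R(P,x^*)=\mathbf 1_N$.
\item[(ii)] $P$ is an upper bound.
\item[(iii)] $P$ is maximal.
\end{itemize}
\item[(b)] Minimal elements: for $N\geq2$, the profile $P$ is minimal if and
only if it is strict and $PE(P)=X$.
\end{itemize}
\end{thm}

\begin{rem}[About the Number of Individuals]
The condition $N\geq2$ is left implicit in \citet{gao2021} and cannot be
dropped. If $N=1$, every efficient allocation has rank $1$, so $P\fav Q$ just
means $\#PE(P)\leq\#PE(Q)$. The only minimal profile is then total
indifference, which is not strict when $M\geq2$.
\end{rem}

\subsection{A One-Step Transition}

Part (a) follows directly from the definitions. Part (b) rests on two lemmas.
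The first is the general form of the construction in Section \ref{sec:example}.

\begin{lem}[Descent to an Antagonistic Profile]\label{lem:descent}
Let $N\geq2$. For every profile $P$ there is an antagonistic profile $Q$ with
$P\fav Q$.
\end{lem}

The second says that the descent can go no further. Call $P$ a
\emph{relabeling} of $Q$ if some permutation $\psi$ of $X$ satisfies
$R(P,x)=R(Q,\psi(x))$ for all $x\in X$.

\begin{lem}[Rigidity of Antagonistic Profiles]\label{lem:rigid}
If $Q$ is antagonistic and $Q\fav P$, then $P$ is antagonistic, $P$ is a
relabeling of $Q$, and $P\triangleq Q$.
\end{lem}

Lemma \ref{lem:rigid} makes every antagonistic profile minimal. Conversely, a
minimal profile is equivalent to the profile supplied by Lemma
\ref{lem:descent}, and is therefore antagonistic by Lemma \ref{lem:rigid}.

\citet{gao2021} also gives an example with $N=M=3$ in which there is no lower
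bound. The two lemmas show when this happens.

\begin{cor}[Lower Bounds]\label{cor:lower}
Let $N\geq2$ and $M\geq2$. A lower bound exists if and only if $N=2$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

With at least two individuals, a minimal profile below a given one can be
written down at once, by pulling preferences back along a map onto the Pareto
frontier and breaking ties in opposite directions. This removes the need to
follow the frontier through local changes. The three non-minimality lemmas of
\citet{gao2021} then follow, for $N\geq2$, as special cases of Theorem
\ref{thm:main}(b).

The construction uses the freedom to choose any strict preferences on $X$. It
need not preserve the private or lexicographic structure assumed in Theorems 2
and 3 of \citet{gao2021}, which are separate results and are not treated here.
One could ask which restricted domains admit a construction of the same kind.

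\appendix

\section{Main Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:descent}}

\begin{proof}
Let $\psi(x):=x$ for $x\in PE(P)$. For any other $x$, let $\psi(x)$ be an
element of $PE(P)$ that dominates $x$. Then $\psi$ maps $X$ onto $PE(P)$, and
$\psi(x)\succsim_{P_i}x$ for all $x$ and $i$.

Define a strict profile $Q$ by sorting allocations according to their images:
\[
y\succ_{Q_i}x\qquad\text{whenever}\qquad\psi(y)\succ_{P_i}\psi(x).
\]
If $y\neq x$ and $\psi(y)\sim_{P_i}\psi(x)$, then $Q_i$ prefers the smaller of
the integers $x,y$ when $i=1$, and the larger when $i\geq2$.

\emph{Every allocation is efficient under $Q$.} Suppose that $y$ dominates $x$
under $Q$. Then $y\succ_{Q_i}x$, and hence $\psi(y)\succsim_{P_i}\psi(x)$, for
all $i$. Since $\psi(x)\in PE(P)$, we must have $\psi(y)\sim_{P_i}\psi(x)$ for
all $i$. The tie-breaking rule now gives $y<x$ for individual 1 and $y>x$ for
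individual 2, a contradiction. So $PE(Q)=X$, and $Q$ is antagonistic.

\emph{The map $\psi$ witnesses $P\fav Q$.} Fix $x$ and $i$. If
$z\succ_{P_i}\psi(x)$, then
\[
\psi(z)\succsim_{P_i}z\succ_{P_i}\psi(x),
\]
and so $z\succ_{Q_i}x$. Counting these $z$ gives $R(P_i,\psi(x))\leq R(Q_i,x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}

\begin{proof}
Let $\psi$ witness $Q\fav P$. It maps $PE(P)\subseteq X$ onto $PE(Q)=X$, so
$PE(P)=X$ and $\psi$ is a permutation of $X$.

Fix $i$. The sum $\sum_x(R(P_i,x)-1)$ counts the two-element subsets of $X$ on
which $P_i$ is strict, and likewise for $Q_i$. As $Q_i$ is strict,
\[
\binom M2=\sum_{x\in X}\bigl(R(Q_i,\psi(x))-1\bigr)
\leq\sum_{x\in X}\bigl(R(P_i,x)-1\bigr)\leq\binom M2 .
\]
Both inequalities are therefore equalities. The second then says that $P_i$ is
strict. The first holds term by term, so $R(Q_i,\psi(x))=R(P_i,x)$ for all $x$.
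Thus $P$ is antagonistic and is a relabeling of $Q$, and $\psi^{-1}$ witnesses
$P\fav Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Assume (i). Everyone ranks $x^*$ first, and each other allocation is ranked
lower by someone. So $x^*$ dominates every other allocation and
$PE(P)=\{x^*\}$. For any $Q$, the constant map $PE(Q)\to\{x^*\}$ witnesses
$P\fav Q$. This gives (ii), which implies (iii) by definition.

Assume (iii), and let $T$ be a profile in which everyone has the same strict
preference. Since $T$ satisfies (i), we have $T\fav P$, and so $P\fav T$ by
maximality. The frontier of $T$ is a single allocation with ranking vector
$\mathbf 1_N$. Hence $PE(P)=\{x^*\}$ for some $x^*$ with
$R(P,x^*)=\mathbf 1_N$. Any allocation with this ranking vector is efficient
and so equals $x^*$. This gives (i).

(b) If $P$ is antagonistic and $P\fav P'$, then $P'\triangleq P$ by Lemma
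\ref{lem:rigid}, so $P$ is minimal. Conversely, let $P$ be minimal. Lemma
\ref{lem:descent} gives an antagonistic $Q$ with $P\fav Q$. Minimality gives
$Q\fav P$, so $P$ is antagonistic by Lemma \ref{lem:rigid}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lower}}

\begin{proof}
For $N=2$, the antagonistic profiles are those consisting of a strict order and
its reverse. Any two of them are relabelings of each other, and hence
equivalent. By Lemma \ref{lem:descent} and transitivity, each is a lower bound.

For $N\geq3$, give individuals 1 and 2 opposite strict orders. Let everyone
else copy individual 1 to obtain $Q$, or copy individual 2 to obtain $Q'$. Both
profiles are antagonistic, so by Lemma \ref{lem:rigid} a lower bound would be a
relabeling of both. Relabeling preserves whether individuals 1 and 3 have the
same preference. They do in $Q$ and, since $M\geq2$, they do not in $Q'$. So no
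lower bound exists.
\end{proof}

\end{document}
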